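# When Bounded Fitting for Expressive Description Logics Is an Occam Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns a description logic concept from labeled examples by trying syntax trees of growing size. In the presence of number restrictions and feature comparisons, it is known to generalize under sufficient conditions due to Funk, Jung, and Voellmer. We give conditions that are necessary and sufficient. They apply to $\mathcal{ALCQI}(f)$ and its standard fragments, to every nondecreasing unbounded schedule for admitting numbers, and to every class of databases that is closed under deleting facts and adding concept name facts. Two local parameters are decisive: the number of feature values that an example reaches along a role path, and the h-index of the degrees that it reaches. We bound the VC-dimension from above and below in terms of these parameters, and derive two guarantees that hold on arbitrary databases.

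## 1 Introduction

A fitting algorithm receives positive and negative data examples and looks for a formula that separates them. *Bounded fitting* does so in stages, admitting larger formulas at each stage; see Algorithm 1. Each stage can be handed to a SAT solver. For the description logics (DLs) $\mathcal{EL}$ and $\mathcal{ALC}$, there are only exponentially many concepts of a given size. Bounded fitting is therefore an *Occam algorithm* [Blumer et al., 1989], and it generalizes from polynomially many examples in the sense of PAC learning [Valiant, 1984].

> **Algorithm 1:** Bounded fitting $\mathbf B_g$ for a DL $\mathcal L$.
> **Input:** a labeled sample $E$
> 1. **for** $k:=1,2,\ldots$ **do**
> 2. &emsp; **if** some $C\in\mathcal L$ with at most $k$ nodes and numbers at most $g(k)$ fits $E$ **then**
> 3. &emsp;&emsp; **return** $C$

This counting argument fails for $\mathcal{ALCQI}(f)$, which adds number restrictions ($\mathcal Q$), inverse roles ($\mathcal I$), and feature comparisons ($f$) to $\mathcal{ALC}$. The concept
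$$(\geq 40\ \text{order}.(\text{price}\geq 1999))$$
has a syntax tree with two nodes, and so do infinitely many variants of it. Funk, Jung, and Voellmer [2026] admit numbers up to $g(k)$ in stage $k$ and charge nothing for feature values. Their main results are the following.

- For $\mathcal{ALCQ}$, bounded fitting is Occam if $g\in\Omega(k)\cap O(2^{p(k)})$ for a polynomial $p$ (their Theorem 4).
- Their algorithm $\mathbf A_f$ for $\mathcal{ALC}(f)$ is not Occam in general (their Theorem 5). It is Occam if the outdegree or the feature domains are bounded (their Theorem 6).

This leaves open which functions $g$ and which classes of databases admit a guarantee, and what happens when the three extensions are combined. We answer these questions in three steps.

First, we introduce the *width* $W$ of a class of databases at distance $k$. We show that concepts with $k$ nodes have VC-dimension $O(k\log (k|\Sigma|(W+1)))$ over a signature $\Sigma$, and we give a corresponding lower bound (Theorem 1). For number restrictions, the relevant quantity turns out to be an h-index, which can be small when the maximum degree is large.

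Second, and as our main result, we characterize when bounded fitting for $\mathcal{ALCQI}(f)$ or one of its fragments is Occam (Theorem 2). The width must grow at most like $2^{\mathrm{poly}(k)}$, and numbers must be admitted at a polynomial rate unless degrees are bounded. If either condition fails, the algorithm is not even sample-efficient. For $\mathcal{ALCQ}$ and nondecreasing $g$, the exact range is $k^{\Omega(1)}\le g(k)\le 2^{\mathrm{poly}(k)}$. The theorem also yields guarantees on classes with unbounded degree and infinite domains, with no bound on the numbers at all.

Third, we drop all assumptions on the databases. We give a sample bound for every distribution, which is at most logarithmic in the size of the examples (Theorem 3). We also show that feature values can be free of charge on all databases if each quantifier has at most one comparison in its scope (Theorem 4).

The main text explains the arguments, and the appendix contains complete proofs.

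**Related Work.** Bounded fitting for DLs originates with ten Cate et al. [2023] and Funk et al. [2025]. The closest work is [Funk et al., 2026]. From it we take two ideas: counting the feature values visible from a sample, and shattering examples with concepts $\exists r.((f\ge v)\sqcap(f\le v))$. Counting behaviors node by node is a technique from neural networks [Baum and Haussler, 1989]. The h-index of a graph was studied for algorithmic purposes by Eppstein and Spiro [2012].

VC-dimension bounds for logics on restricted classes of structures go back to Grohe and Turán [2004], and van Bergerem et al. [2026] treat a counting logic on nowhere dense classes. There the formula is fixed and its parameters are elements of the structure. Our parameters are numbers and values, and trees of depth two already give infinite VC-dimension. Benedikt and Mansutti [2026] study the complexity of fitting the parameters of a fixed formula over an infinite structure. Morris et al. [2023] relate the VC-dimension of graph neural networks to bit length and color refinement.

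## 2 Background

We follow [Funk et al., 2026]. Every feature name $f$ has a totally ordered domain of *values*. Concepts of $\mathcal{ALCQI}(f)$ are built by the rule
$$C,D::=\top\mid\bot\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists R.C\mid\forall R.C\mid(\bowtie n\ R.C)\mid(f\bowtie v).$$
Here $A$ is a concept name, $R$ is a role name $r$ or its inverse $r^-$, ${\bowtie}\in\{\le,\ge\}$, $n\ge0$ is a *number*, and $v$ is a value of $f$. We call $\exists R$, $\forall R$, and $(\bowtie n\ R)$ *quantifiers*. Throughout, $\mathcal L$ is $\mathcal{ALC}$ extended with any subset of $\mathcal Q$, $\mathcal I$, and $f$. By a *role* we mean a role available in $\mathcal L$.

A *database* $I$ is a finite set of facts $A(a)$, $r(a,b)$, and $f(a,v)$, with at most one $f$-value per individual. Its individuals form $\mathsf{adom}(I)$, and $\mathsf{succ}^R_I(a)$ is the set of $R$-successors of $a$. Concepts are evaluated in $I$ under the closed world assumption. In particular, $a\in(\bowtie n\ R.C)^I$ iff $|\mathsf{succ}^R_I(a)\cap C^I|\bowtie n$, and $a\in(f\bowtie v)^I$ iff $a$ has an $f$-value $v'$ with $v'\bowtie v$. A class of databases has *bounded degree* if $|\mathsf{succ}^R_I(a)|$ is bounded by a constant over all its databases, individuals, and roles.

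We write $|C|$ for the number of nodes in the syntax tree of $C$. The *size* $\lVert C\rVert$ is the length of $C$ as a string, where names count one and numbers are unary. Thus $\lVert C\rVert$ bounds $|C|$ and every number in $C$. Our results do not depend on how values are written.

A *signature* $\Sigma$ is a nonempty finite set of concept, role, and feature names. For $n\in\mathbb N\cup\{\infty\}$, let $\mathcal L^k_n(\Sigma)$ consist of the $\mathcal L$ concepts over $\Sigma$ with at most $k$ nodes, numbers at most $n$, and arbitrary values. Logarithms are binary, $[d]=\{1,\ldots,d\}$, and polynomials have natural coefficients.

**Fitting Problems.** An *example* is a pair $(I,a)$ with $a\in\mathsf{adom}(I)$. It *satisfies* $C$ if $a\in C^I$. A *sample* is a finite sequence of examples labeled positive or negative, and $C$ *fits* the sample if exactly the positive ones satisfy $C$. Taking a disjoint union turns a sample into an input with a single database. A *fitting algorithm* returns a fitting concept whenever one exists. Without loss of generality, it uses only names from its input. We identify a class $\mathcal K$ of databases with the class of all examples $(I,a)$ with $I\in\mathcal K$.

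**Occam Algorithms.** A set of concepts *shatters* a set $S$ of examples if every subset of $S$ is the set of those members of $S$ that satisfy one of the concepts. Its *VC-dimension over* a class $\mathcal X$ of examples is the supremum of the cardinalities of the shattered sets $S\subseteq\mathcal X$.

Let $\mathcal H^{\mathbf A}_{\mathcal K}(\Sigma,s,m)$ be the set of outputs of $\mathbf A$ on those samples of $m$ $\Sigma$-examples from $\mathcal K$ that have a fitting concept of size at most $s$. We call $\mathbf A$ *Occam on* $\mathcal K$ if the VC-dimension of this set over $\mathcal K$ is at most $p(s,|\Sigma|)\,m^\alpha$, for a fixed polynomial $p$ and a fixed $\alpha\in[0,1)$.

We call $\mathbf A$ *sample-efficient on* $\mathcal K$ if there is a polynomial $m_0$ with the following property. Take any discrete distribution on $\Sigma$-examples from $\mathcal K$ and any target $C_T$ with $\lVert C_T\rVert\le s$. Draw at least $m_0(1/\varepsilon,1/\delta,s,|\Sigma|)$ independent examples and label them by $C_T$. Then, with probability at least $1-\delta$, the output of $\mathbf A$ has *error* at most $\varepsilon$. The error is the probability of disagreeing with $C_T$ on a fresh example.

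We use two classical results.

**Fact 1** [Haussler and Welzl, 1987; Blumer et al., 1989]. *Let $\varepsilon,\delta\in(0,1/2]$, and consider a family of sets of VC-dimension at most $d$. With probability at least $1-\delta$, a sequence of $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ independent draws meets every member of probability greater than $\varepsilon$. Consequently, an algorithm that is Occam on $\mathcal K$ is sample-efficient on $\mathcal K$.*

**Fact 2** [Ehrenfeucht et al., 1989]. *Every algorithm that PAC learns a class of VC-dimension $d\ge2$ with $\varepsilon=1/8$ and $\delta=1/100$ needs at least $(d-1)/4$ examples.*

## 3 The VC-Dimension of $\mathcal{ALCQI}(f)$

We start by measuring how many numbers and values an example can tell apart. For a word $w=R_1\cdots R_j$ of roles, let $\mathsf{succ}^w_I(a)$ be the set of endpoints of the walks from $a$ labeled $w$. For the empty word this set is $\{a\}$. We write $\exists w.C$ for $\exists R_1.\cdots\exists R_j.C$.

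**Definition 1.** Let $e=(I,a)$ be an example and $k\ge1$.

- $\mathsf{val}_e(k)$ is the maximum, over features $f$ and words $w$ with $|w|\le k$, of the number of distinct $f$-values in $\mathsf{succ}^w_I(a)$.
- $\mathsf{cnt}_e(k)$ is the largest $h$ such that, for some role $R$ and some word $w$ with $|w|\le k$, at least $h$ individuals in $\mathsf{succ}^w_I(a)$ have at least $h$ $R$-successors each.

We set $\mathsf{val}_e(k)=0$ if $\mathcal L$ has no feature comparisons, and $\mathsf{cnt}_e(k)=0$ if it has no number restrictions. For a class $\mathcal X$ of examples, $\mathsf{val}_{\mathcal X}(k)$ and $\mathsf{cnt}_{\mathcal X}(k)$ are the suprema over $e\in\mathcal X$. The *width* of $\mathcal X$ is
$$W_{\mathcal X}(k,n)=\max\{\mathsf{val}_{\mathcal X}(k),\ \min\{n,\mathsf{cnt}_{\mathcal X}(k)\}\}.$$

**Example 1.** Let $\mathcal L=\mathcal{ALCQ}(f)$. Consider a tree whose root has $N$ successors with distinct $f$-values, and in which every other individual has at most four successors. At the root, $\mathsf{val}(1)=N$. However, $\mathsf{cnt}(k)\le4$ for every $k$, no matter how large $N$ is.

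Lower bounds require some freedom to vary the databases. We call $\mathcal K$ *closed* if for every $I\in\mathcal K$, it contains all subsets of $I$ and all databases $I\cup\{A(a)\}$ with $A$ a concept name and $a\in\mathsf{adom}(I)$. The class of all databases is closed. So are the classes defined by a bound on the outdegree or on the domains, and the classes of forests and of planar databases.

**Theorem 1.** *Let $k\ge1$ and $n\in\mathbb N\cup\{\infty\}$.*

1. *For every class $\mathcal X$ of examples and every $\Sigma$, the VC-dimension of $\mathcal L^k_n(\Sigma)$ over $\mathcal X$ is at most*
$$2k\log\big(52\,k\,|\Sigma|\,(W_{\mathcal X}(k,n)+1)\big).$$
2. *Let $\mathcal K$ be closed, and let $d\ge1$ be an integer with $W_{\mathcal K}(k,n)\ge k(k+1)2^d$. Then for some $\Sigma$ with $|\Sigma|\le k+1$, the VC-dimension of $\mathcal L^{7k}_n(\Sigma)$ over $\mathcal K$ is at least $kd$.*

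When the width $W$ is at least $k^3$ and $|\Sigma|$, both bounds have order $k\log W$. The lower bound spends $7k$ nodes in place of $k$.

For the upper bound, we fix a syntax tree and evaluate it from the leaves upwards. At a number restriction, all but a few relevant individuals have small degree, so only few different counts occur. For the lower bound, we delete facts to switch individual values or degrees on and off, while keeping the paths that lead to them.

As an illustration, take $\mathcal{ALCQ}(f)$ and outdegree at most $\ell\ge2$. The width is at most $\ell^k$, so the VC-dimension is $O(k^2\log\ell+k\log|\Sigma|)$. With one role name and one feature with infinite domain, complete $\ell$-ary trees attain this width. The VC-dimension is then $\Theta(k^2\log\ell)$ for large $k$.

## 4 Bounded Fitting for $\mathcal{ALCQI}(f)$

A *schedule* is a nondecreasing unbounded function $g\colon\mathbb N\to\mathbb N\cup\{\infty\}$. The constant function $\infty$ counts as a schedule. For every schedule, $\mathbf B_g$ finds a fitting concept whenever there is one. Even $\mathbf B_\infty$ has a finite search space in each stage: it suffices to try the values that occur in the input, and numbers up to the maximum degree plus one.

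To make our results independent of implementation details, we state them for a wider family of algorithms. If a sample $E$ has a fitting concept, let $k_g(E)$ be the stage in which $\mathbf B_g$ stops on $E$.

**Definition 2.** A fitting algorithm is *$g$-concise* if there is a polynomial $q$ such that, on every such sample $E$, its output has at most $q(k_g(E))$ nodes and numbers at most $g(q(k_g(E)))$.

Clearly $\mathbf B_g$ is $g$-concise, however it breaks ties. For $\mathcal{ALCQ}$, it is Algorithm 2 of [Funk et al., 2026]. Their algorithm $\mathbf A_f$ is bounded fitting for $\mathcal{ALC}(f)$, restricted to comparisons $(f\ge v)$ with $v$ from the input. On the input, $(f\le v)$ is equivalent to $(f\ge v_0)\sqcap\neg(f\ge v_1)$, where $v_0$ is the least value that occurs and $v_1$ is the least one above $v$. The second conjunct is dropped if there is no such $v_1$. Hence $\mathbf A_f$ is concise with a linear $q$.

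We can now state the main result.

**Theorem 2.** *Let $g$ be a schedule, $\mathbf A$ a $g$-concise fitting algorithm for $\mathcal L$, and $\mathcal K$ a closed class of databases. The following are equivalent.*

1. *$\mathbf A$ is Occam on $\mathcal K$.*
2. *$\mathbf A$ is sample-efficient on $\mathcal K$.*
3. *Both of the following conditions hold.*
   - **(C1)** *There is a polynomial $p$ with $W_{\mathcal K}(k,g(k))\le2^{p(k)}$ for all $k\ge1$.*
   - **(C2)** *$\mathcal L$ has no number restrictions, or $\mathcal K$ has bounded degree, or there is $\gamma>0$ with $g(k)\ge k^\gamma$ for all large $k$.*

*Point 3 implies Point 1, with $\alpha=0$, also for classes that are not closed.*

Sufficiency follows from Theorem 1, because (C2) makes the algorithm stop after polynomially many stages. Necessity does not follow from a large VC-dimension alone. The concepts that witness a large dimension contain huge numbers or values, so as targets they may have huge size. We need a target of small size that the algorithm passes over.

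If (C1) fails, this target is a parity of concept names. The algorithm finds a concept with few nodes that memorizes the sample in a number or a value, and this concept is too short to mention all the names. If (C2) fails, the target is $(\ge n\ R.\top)$. The algorithm then memorizes the sample with a Boolean formula before it admits numbers large enough to express the target.

We spell out some special cases.

**Corollary 1.** *Let $g$ be a schedule and $\mathcal K$ a closed class.*

1. *For $\mathcal{ALCQ}$ and $\mathcal{ALCQI}$, $\mathbf B_g$ is Occam on all databases iff there are $\gamma>0$ and a polynomial $p$ with $k^\gamma\le g(k)\le2^{p(k)}$ for all large $k$.*
2. *$\mathbf A_f$ is Occam on $\mathcal K$ iff $\mathsf{val}_{\mathcal K}(k)\le2^{p(k)}$ for some polynomial $p$.*
3. *$\mathbf B_\infty$ is Occam on $\mathcal K$ iff $\mathsf{val}_{\mathcal K}(k),\mathsf{cnt}_{\mathcal K}(k)\le2^{p(k)}$ for some polynomial $p$.*
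4. *If some feature has an infinite domain, then no $g$-concise algorithm for $\mathcal{ALCI}(f)$ or $\mathcal{ALCQI}(f)$ is Occam on the databases of outdegree at most one.*

*Proof.* For Point 1, trees of depth two give $\mathsf{cnt}(1)=\infty$, so the width is $g(k)$. Points 2 and 3 are instances of Theorem 2. For Point 4, stars whose edges point to the center give $\mathsf{val}(1)=\infty$. ∎

Point 2 contains Theorems 5 and 6 of [Funk et al., 2026]. Point 4 shows that their outdegree condition does not suffice once inverse roles are added. The next example gives classes on which neither of their conditions holds.

**Example 2.** Suppose that every connected component contains at most $\ell$ values of each feature and, for each role $R$, at most $\ell$ individuals with more than $\ell$ $R$-successors. Degrees and domains are unbounded, but the width is at most $\ell$. So $\mathbf B_\infty$ is Occam for full $\mathcal{ALCQI}(f)$.

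Every growth rate can occur. Let $\varphi\ge1$ be nondecreasing. Let $I_j$ consist of a center with $\varphi(j)$ disjoint outgoing $r$-paths of length $j$, whose ends carry distinct $f$-values. For $\mathcal{ALC}(f)$, the least closed class containing all $I_j$ has $\mathsf{val}(k)=\varphi(k)$. On this class, $\mathbf A_f$ is Occam for $\varphi(j)=2^{j^{10}}$, but not for $\varphi(j)=2^{\lceil j^{\log j}\rceil}$.

If numbers and values are free of charge, one may ask for a sample size that is polynomial in $|C_T|$ in place of $\lVert C_T\rVert$. For this stronger guarantee, bounded fitting succeeds whenever any learner does.

**Corollary 2.** *Let $\mathcal K$ be closed. Some learner, with arbitrary hypotheses and running time, PAC learns $\mathcal L$ on $\mathcal K$ with sample size polynomial in $|C_T|$, $|\Sigma|$, $1/\varepsilon$, and $1/\delta$ iff $W_{\mathcal K}(k,\infty)\le2^{p(k)}$ for some polynomial $p$. In that case, $\mathbf B_\infty$ is such a learner.*

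*Proof.* If $|C_T|\le k$, the output of $\mathbf B_\infty$ lies in $\mathcal L^k_\infty(\Sigma)$. So the width bound suffices, by Theorem 1(1) and Fact 1. Conversely, given such a learner, Fact 2 bounds every $d$ as in Theorem 1(2) by a polynomial in $k$. ∎

## 5 Guarantees for Arbitrary Databases

Theorem 2 asks for one sample bound that works for all distributions on a class. If the bound may depend on the distribution, no assumption is needed.

**Theorem 3.** *Fix a discrete distribution on $\Sigma$-examples, a target $C_T$ with $|C_T|\le k$, and $\varepsilon,\delta\in(0,1/2]$. Let $W$ be such that a random example $e$ has $\max\{\mathsf{val}_e(k),\mathsf{cnt}_e(k)\}>W$ with probability at most $\varepsilon/2$. Then, with probability at least $1-\delta$, $\mathbf B_\infty$ has error at most $\varepsilon$ after*
$$O\Big(\frac1\varepsilon\Big(k\log\big(2k|\Sigma|(W+1)\big)\log\frac1\varepsilon+\log\frac1\delta\Big)\Big)$$
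*examples.*

A finite $W$ always exists because databases are finite. If all examples have at most $n$ facts, one can take $W=n$. Hence $\mathbf B_\infty$ is sample-efficient on all databases in the model of ten Cate et al. [2023], where the sample size may also depend on the size of the examples.

The logarithmic dependence on $n$ cannot be avoided. Suppose $\mathcal L$ has number restrictions, or comparisons on a feature with infinite domain. The databases with at most $n$ role and feature facts form a closed class of width at least $\lfloor\sqrt n\rfloor-1$. The examples constructed for Theorem 1(2) contain no other facts. So for large $n\ge k^5$, every learner needs $\Omega(k\log n)$ examples for targets with $7k$ nodes.

We can also restrict the concepts and leave the data alone. Call a concept *separated* if no quantifier has more than one occurrence of a feature comparison in its scope. The concept displayed in the introduction is separated, and separated concepts are closed under Boolean operations.

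**Theorem 4.** *Let $g$ be a schedule with $k^\gamma\le g(k)\le2^{p(k)}$ for some $\gamma>0$, some polynomial $p$, and all large $k$. Then $\mathbf B_g$, restricted to separated concepts, is an Occam algorithm for separated $\mathcal{ALCQI}(f)$ concepts on all databases. If some feature has an infinite domain, the statement becomes false when two comparisons per scope are allowed.*

The reason is that a single comparison influences a concept monotonically, whereas two comparisons can single out one value among arbitrarily many.

## 6 Conclusion

On closed classes of databases, the generalization of bounded fitting for $\mathcal{ALCQI}(f)$ is decided by the growth of the width and of the schedule. The necessity part of this characterization assumes a nondecreasing schedule, and it lets the signature grow with the target. A characterization for each fixed signature remains open. It would also be useful to measure the width of common benchmarks, since Theorem 3 turns such measurements into sample bounds.

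## References

- E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation* 1(1), 1989.
- M. Benedikt and A. Mansutti. How (and when) can you fit examples to logic-based hypothesis classes over infinite structures? arXiv:2606.01107, 2026.
- S. van Bergerem, J. F. Lange, and N. Schweikardt. Complexity of clique-guarded first-order logic with counting. arXiv:2606.24848, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4), 1989.
- B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. *IJCAI*, 2023.
- A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82(3), 1989.
- D. Eppstein and E. S. Spiro. The h-index of a graph and its application to dynamic subgraph statistics. *Journal of Graph Algorithms and Applications* 16(2), 2012.
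- M. Funk, J. C. Jung, and T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. *ISWC*, 2025.
- M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.
- M. Grohe and G. Turán. Learnability and definability in trees and similar structures. *Theory of Computing Systems* 37(1), 2004.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.
- C. Morris, F. Geerts, J. Tönshoff, and M. Grohe. WL meet VC. *ICML*, 2023.
- L. G. Valiant. A theory of the learnable. *Communications of the ACM* 27(11), 1984.

## A Proofs for Section 3

A *template* is a syntax tree from which the numbers and values have been erased. Over $\Sigma$ there are at most $5+8|\Sigma|\le13|\Sigma|$ node labels. No prefix notation of a template is a proper prefix of another, so padding these notations to length $k$ is injective. Hence there are at most $(13|\Sigma|)^k$ templates with at most $k$ nodes.

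**Lemma 1.** *Let $c\ge1$. If a set of concepts induces at most $(cm)^k$ labelings on any $m\ge1$ examples from $\mathcal X$, then its VC-dimension over $\mathcal X$ is at most $2k\log(2ck)$.*

*Proof.* If $d\ge1$ examples are shattered, then $2^d\le(cd)^k$. With $x=d/k$, this says $2^x\le ckx$. Since $x\le2\cdot2^{x/2}$ for all real $x$, we get $2^{x/2}\le2ck$. ∎

**Proof of Theorem 1(1).** We may assume that $W=W_{\mathcal X}(k,n)$ is finite. Take $m$ examples from $\mathcal X$, viewed as individuals $a_1,\ldots,a_m$ in the disjoint union $I$ of their databases. Fix a template with at most $k$ nodes. For a node $u$, let $w_u$ be the word of roles at the quantifiers strictly above $u$, read from the root, and let
$$U_u=\bigcup_{i\in[m]}\mathsf{succ}^{w_u}_I(a_i).$$
If $C$ instantiates the template and $C_u$ is its subconcept at $u$, we call $C_u^I\cap U_u$ the *trace* of $C$ at $u$. The trace at the root is the labeling of the examples.

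*Claim.* Given the traces at the children of $u$, there are at most $2m(W+1)$ possible traces at $u$.

*Proof of the Claim.* If $u$ is Boolean, its children $u'$ have $U_{u'}=U_u$. If $u$ is a quantifier on $R$ with child $u'$, then $U_{u'}$ contains all $R$-successors of members of $U_u$. So the trace at $u$ is determined unless $u$ carries a value or a number.

Suppose $u$ is a comparison on $f$. The members of $U_u$ have at most $mW$ distinct $f$-values. A threshold therefore selects one of at most $mW+1$ sets.

Suppose $u$ is a number restriction on $R$. The trace at $u'$ determines, for each $b\in U_u$, the count $c(b)=|\mathsf{succ}^R_I(b)\cap C_{u'}^I|$. The trace at $u$ is obtained by comparing these counts with a number. Let $h=\mathsf{cnt}_{\mathcal X}(k)$.

- If $n\le h$, then $n\le W$, and there are at most $W+1$ numbers to choose from.
- Otherwise $h\le W$. Each set $\mathsf{succ}^{w_u}_I(a_i)$ contains at most $h$ individuals with more than $h$ $R$-successors, since $h+1$ such individuals would contradict the definition of $h$. Thus $c(b)\in\{0,\ldots,h\}$ for all but at most $mh$ members of $U_u$. The counts take at most $(m+1)h+1$ values, which gives at most $(m+1)h+2$ traces.

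All these bounds are at most $2m(W+1)$, which proves the Claim.

Processing the nodes from the leaves upwards, we find that each template induces at most $(2m(W+1))^k$ labelings. All templates together induce at most $(26|\Sigma|(W+1)m)^k$. Lemma 1 gives the bound. ∎

Point 2 of Theorem 1 is the case $t=k$ of the next lemma.

**Lemma 2.** *Let $\mathcal K$ be closed, let $k,t,d\ge1$, and suppose that $W_{\mathcal K}(k,n)\ge(k+1)\,t\,2^d$. Then there is a signature $\Sigma$ of at most $k+1$ role and feature names such that $\mathcal L^{k+6t}_n(\Sigma)$ shatters a set of $td$ $\Sigma$-examples from $\mathcal K$.*

*Proof.* Let $N=t2^d\ge2$. We first construct a word $w$ with $|w|\le k$, concepts $D_1,\ldots,D_N$ with at most five nodes and numbers at most $n$, and examples $e_S\in\mathcal K$ for all $S\subseteq[N]$, such that
$$e_S\text{ satisfies }\exists w.D_j\quad\text{iff}\quad j\in S.\tag{1}$$

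*Case 1: $\mathsf{val}_{\mathcal K}(k)\ge(k+1)N$.* There are an example $(I,a)\in\mathcal K$, a word $w$ with $|w|\le k$, a feature $f$, and individuals $b_1,\ldots,b_N\in\mathsf{succ}^w_I(a)$ with distinct $f$-values $v_1,\ldots,v_N$. For each $j$, choose a walk labeled $w$ from $a$ to $b_j$. Let $F\subseteq I$ be the set of role facts on these walks. Put
$$e_S=\big(F\cup\{f(b_j,v_j)\mid j\in S\},\,a\big),\qquad D_j=(f\ge v_j)\sqcap(f\le v_j).$$
Then (1) holds.

*Case 2: $\min\{n,\mathsf{cnt}_{\mathcal K}(k)\}\ge(k+1)N$.* There are $(I,a)\in\mathcal K$, a word $w$ with $|w|\le k$, a role $R$, and distinct $b_1,\ldots,b_N\in\mathsf{succ}^w_I(a)$ that each have at least $(k+1)N$ $R$-successors. Define $F$ as in Case 1. Since $|F|\le kN$, every individual has at most $kN$ $R$-successors in $F$.

Let $e_S=(I_S,a)$, where $I_S$ is obtained from $F$ as follows. For each $j\in S$, add facts from $I$ that give $b_j$ further $R$-successors, until it has exactly $kN+j$ of them. A fact provides an $R$-successor to only one individual, so these additions do not interfere with each other. Put
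$$D_j=(\ge kN+j\ R.\top)\sqcap(\le kN+j\ R.\top).$$
The numbers in $D_j$ are at most $(k+1)N\le n$. If $j\in S$, then $b_j$ satisfies $D_j$ in $I_S$ and is reachable along $w$. If $j\notin S$, then no individual satisfies $D_j$. So (1) holds.

In both cases $w$ is nonempty because $N\ge2$, so $a$ occurs in $F$. Each constructed database is a subset of $I$ and hence lies in $\mathcal K$. Only the names in $w$ and one further role or feature name are used.

Now index $D_1,\ldots,D_N$ by the pairs $(i,Y)$ with $i\in[t]$ and $Y\subseteq[d]$. For $i\in[t]$ and $x\in[d]$, let $e_{i,x}$ be the example $e_S$ with $S=\{(i,Y)\mid x\in Y\}$. For any $Y_1,\ldots,Y_t\subseteq[d]$, the concept
$$\exists w.(D_{1,Y_1}\sqcup\cdots\sqcup D_{t,Y_t})$$
has at most $k+6t$ nodes. By (1), it is satisfied by $e_{i,x}$ iff $x\in Y_i$. Hence the $td$ examples $e_{i,x}$ are distinct and shattered. ∎

## B Proofs for Section 4

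Both necessity proofs use a variant of the standard averaging argument for PAC lower bounds. Let $m\ge1$, let $Z$ be a nonempty finite set, and let $e_{x,z}$ be examples for $x\in[2m]$ and $z\in Z$. Fix a target $C_T$. Call a concept *blind* if, for every $x$, it agrees with $C_T$ on $e_{x,z}$ for exactly half of the $z\in Z$.

**Lemma 3.** *Suppose that for all $z_1,\ldots,z_{2m}\in Z$, algorithm $\mathbf A$ returns a blind concept on every sample of $m$ examples from $\{e_{x,z_x}\mid x\in[2m]\}$ labeled by $C_T$. Then there is a distribution on the examples $e_{x,z}$ under which $\mathbf A$, given $m$ examples, has error greater than $1/8$ with probability at least $1/7$.*

*Proof.* Choose $z_1,\ldots,z_{2m}\in Z$ and $x_0,\ldots,x_m\in[2m]$ uniformly and independently. Run $\mathbf A$ on the examples with indices $x_1,\ldots,x_m$, and test its output on the example with index $x_0$.

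With probability at least $1/2$, we have $x_0\notin\{x_1,\ldots,x_m\}$. In that case $z_{x_0}$ is independent of the output, which is blind, so the test fails with probability $1/2$. Overall, the test fails with probability at least $1/4$.

Hence there is a fixed choice of $z_1,\ldots,z_{2m}$ such that the expected error is at least $1/4$ when $e_{x,z_x}$ is drawn with uniform $x$. If $\pi$ is the probability that the error exceeds $1/8$, then $\pi+(1-\pi)/8\ge1/4$. Thus $\pi\ge1/7$. ∎

**Proof of Theorem 2.** Let $q$ witness that $\mathbf A$ is $g$-concise. Point 1 implies Point 2 by Fact 1. The remaining implications are Claims 1 to 3.

*Claim 1.* For every class $\mathcal K$, Point 3 implies Point 1 with $\alpha=0$.

*Proof of Claim 1.* Let $E$ be a sample from $\mathcal K$ with a fitting concept $C$ of size at most $s$. We bound $k_g(E)$ in each of the three cases of (C2).

- If $\mathcal L$ has no number restrictions, then $k_g(E)\le s$.
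- Suppose all degrees in $\mathcal K$ are at most $\Delta$. Replacing every larger number in $C$ by $\Delta+1$ does not change the meaning of $C$ on $\mathcal K$. Choose $k_0$ with $g(k_0)\ge\Delta+1$. Then $k_g(E)\le\max\{s,k_0\}$.
- If $g(k)\ge k^\gamma$ for all $k\ge k_0$, then $k_g(E)\le\max\{s,\lceil s^{1/\gamma}\rceil,k_0\}$.

So $k_g(E)\le\kappa(s)$ for a polynomial $\kappa$. With $k=q(\kappa(s))$, monotonicity gives $\mathcal H^{\mathbf A}_{\mathcal K}(\Sigma,s,m)\subseteq\mathcal L^k_{g(k)}(\Sigma)$. By Theorem 1(1) and (C1), the VC-dimension of this set over $\mathcal K$ is at most $2k\log(52k|\Sigma|(2^{p(k)}+1))$. This is polynomially bounded in $s$ and $|\Sigma|$, which proves Claim 1.

For the next two claims, let $\mathcal K$ be closed, and let $\mathbf A$ be sample-efficient on $\mathcal K$ with polynomial $m_0\ge1$.

*Claim 2.* Condition (C1) holds.

*Proof of Claim 2.* Let $k\ge1$ and $t=q(k+6)+1$. Let $C_T$ state that an odd number of the concept names $A_1,\ldots,A_t$ hold. The usual balanced formula for parity has size $s=O(t^2)$. Put $m=m_0(8,8,s,k+1+t)$, which is polynomially bounded in $k$. It suffices to show that
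$$W_{\mathcal K}(k,g(k))<(k+1)2^{2m}.$$

Assume otherwise. Lemma 2, applied with one disjunct and $d=2m$, gives examples $e_1,\ldots,e_{2m}\in\mathcal K$. They are shattered by concepts with at most $k+6$ nodes and numbers at most $g(k)$. Neither these examples nor these concepts use concept names.

Let $Z$ be the power set of $[t]$. For $z\in Z$, obtain $e_{x,z}$ from $e_x$ by asserting $A_i$ at the distinguished individual for each $i\in z$. These examples lie in $\mathcal K$ and use at most $k+1+t$ names.

Fix $z_1,\ldots,z_{2m}$. The added facts do not affect the shattering concepts, so one of them agrees with $C_T$ on all examples $e_{x,z_x}$. Since $g(k)\le g(k+6)$, every sample $E$ of these examples labeled by $C_T$ has $k_g(E)\le k+6$. The output of $\mathbf A$ on $E$ thus has fewer than $t$ nodes, and omits some $A_i$.

Toggling the membership of $i$ in $z$ preserves the truth value of the output on $e_{x,z}$ and flips that of $C_T$. So the output is blind. Lemma 3 now contradicts sample-efficiency for $\varepsilon=\delta=1/8$. This proves Claim 2.

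*Claim 3.* Condition (C2) holds.

*Proof of Claim 3.* Suppose that $\mathcal L$ has number restrictions and that $\mathcal K$ has unbounded degree. Let $n\ge2$. Some individual $a$ of a database in $\mathcal K$ has at least $n$ $R$-successors other than $a$, for some role $R$. By closure under subsets, $\mathcal K$ contains $R$-stars with center $a$ and with $n-1$ and $n$ leaves.

Let $C_T=(\ge n\ R.\top)$, which has size $s=O(n)$, and put $m=m_0(8,8,s,n+1)$. As $m$ is polynomially bounded in $n$, we have $2m\le2^n$ for all large $n$. For such $n$, we show that
$$g(q(3nm))\ge n-1.\tag{2}$$

Assume otherwise. Choose distinct sets $Y_1,\ldots,Y_{2m}\subseteq[n]$ and let $Z=\{n-1,n\}$. Let $e_{x,z}\in\mathcal K$ be the star with $z$ leaves, extended with $A_i(a)$ for all $i\in Y_x$ and with distinguished individual $a$.

Fix $z_1,\ldots,z_{2m}$, and let $E$ be a sample of $m$ of the examples $e_{x,z_x}$, labeled by $C_T$. Each example is identified by a conjunction of $n$ literals over $A_1,\ldots,A_n$. The disjunction of these conjunctions over the positive examples fits $E$; if there are none, take $\bot$. This concept has at most $3nm$ nodes and no numbers. Hence $k_g(E)\le3nm$, and all numbers in the output of $\mathbf A$ are at most $n-2$.

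Such a concept cannot distinguish $e_{x,n-1}$ from $e_{x,n}$. To see this, we show by induction on its subconcepts that the two centers agree, and that all leaves of both stars agree. Atoms and Boolean operators are immediate. Consider a quantifier on $R$ at the centers. Either no leaf satisfies its argument, or all $n-1$ and all $n$ leaves do. Both of the latter counts are positive and exceed every number in the concept, so the centers agree. A leaf has its center as its only successor under the inverse of $R$. All other successor sets are empty.

Since $C_T$ does distinguish the two examples, the output is blind. Lemma 3 again contradicts sample-efficiency, which establishes (2).

Finally, choose an integer $c\ge1$ with $q(3nm)\le n^c$ for all large $n$. For large $k$ and $n=\lfloor k^{1/c}\rfloor$, monotonicity and (2) give
$$g(k)\ge g(n^c)\ge n-1\ge k^{1/(2c)}.$$
This proves Claim 3 and the theorem. ∎

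## C Proofs for Section 5

**Proof of Theorem 3.** Let $\mathcal X$ be the class of $\Sigma$-examples $e$ with $\mathsf{val}_e(k)\le W$ and $\mathsf{cnt}_e(k)\le W$. For $C\in\mathcal L^k_\infty(\Sigma)$, let $\mathrm{Err}(C)$ be the set of examples in $\mathcal X$ on which $C$ and $C_T$ disagree.

Taking the symmetric difference with a fixed set preserves the VC-dimension. By Theorem 1(1), the family of all sets $\mathrm{Err}(C)$ therefore has VC-dimension at most $2k\log(52k|\Sigma|(W+1))$. By Fact 1, with probability at least $1-\delta$, a sample of the stated size meets every set $\mathrm{Err}(C)$ of probability greater than $\varepsilon/2$.

The output $C$ of $\mathbf B_\infty$ lies in $\mathcal L^k_\infty(\Sigma)$ and fits the sample, so the sample misses $\mathrm{Err}(C)$. Hence $\mathrm{Err}(C)$ has probability at most $\varepsilon/2$. The examples outside $\mathcal X$ add at most $\varepsilon/2$ to the error. ∎

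**Proof of Theorem 4.** As in Claim 1 above, a separated fitting concept of size at most $s$ makes the algorithm stop by a stage $k$ that is polynomial in $s$. Let $n=g(k)$. We count the labelings of $m$ examples by separated concepts in $\mathcal L^k_n(\Sigma)$.

Fix a template and all numbers. The concept is then a Boolean combination of atoms and quantified subconcepts, each of which contains at most one feature comparison. Let $D(v)$ be such a part, with comparison $(f\bowtie v)$.

The extension of $(f\bowtie v)$ is monotone or antitone in $v$. Every constructor is monotone or antitone in each argument, in a direction that does not depend on the database. As $v$ occurs only once, the sets of examples that satisfy $D(v)$ form a chain under inclusion. So $D(v)$ induces at most $m+1$ labelings.

Each number node thus contributes a factor of at most $n+1$, and each comparison a factor of at most $m+1$. Altogether there are at most $(26|\Sigma|(n+1)m)^k$ labelings. By Lemma 1, the VC-dimension over all databases is at most $2k\log(52k|\Sigma|(n+1))$. This is polynomially bounded in $s$ and $|\Sigma|$.

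For the second statement, let $f$ have an infinite domain, and let $m$ be arbitrary. Apply Case 1 in the proof of Lemma 2 to a sufficiently large $r$-star whose leaves have distinct values. This yields $2m$ examples that are shattered by the four-node concepts $\exists r.((f\ge v)\sqcap(f\le v))$.

Now add concept names as in Claim 2, with the parity of five names as the target. If two comparisons per scope are allowed, the algorithm stops by stage four, so its output is blind. The size of the target and the signature do not depend on $m$. By Lemma 3, the algorithm is not sample-efficient, and by Fact 1 it is not Occam. ∎
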